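# STOCHASTIC OPTIMIZATION OF SELLING AND EXERCISE THRESHOLDS BY AVERAGING OVER PURCHASE DATES: VARIANCE BOUNDS AND CONVERGENCE RATES UNDER STATIONARY RETURNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite difference stochastic approximation of the best thresholds for selling a stock or exercising a put when the price model is unknown. For stepsize $\varepsilon$ and difference interval $\delta$, the mean square error bound of Bao, Belu, Gershon, Liu, Yin, and Zhang contains the noise term $\varepsilon\delta^{-2}$. We average the observed payoff over purchase dates. For the projected algorithm, the noise term then becomes $\varepsilon(1+h/\delta)$, where $h\ge0$ is the time between quotes. The log price is assumed to have stationary increments, to satisfy a conditional density bound, and to make a square integrable number of large moves. The payoff is bounded and Lipschitz, and the objective is smooth with a single nondegenerate stationary point. With independent records and continuous quotes, the long-run mean square error is $O(\varepsilon)$. Under exponential mixing and discounting, one record of length $T$ gives the error $O(T^{-1}+(h/T)^{4/5})$ when the objective has a Lipschitz Hessian. For explicit payoffs, we prove that no estimator has a better worst-case order.

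## 1. Introduction

The procedure of Kiefer and Wolfowitz [14] maximizes a function using noisy observations of its values. This suits an investor who sees prices but does not know their law. Optimal selling rules in regime-switching markets are of threshold type [22], and recursive algorithms for the thresholds were developed in [21].

Bao et al. [2] considered constant stepsize algorithms for stock liquidation and for American puts. They assume that the gradient estimate has bias $O(\varepsilon^\beta)$ and variance $O(\delta^{-2})$. Their main result, Theorems 3.2 and 3.3 of [2], states that for large $n$,

$$E|\theta_n-\theta_*|^2=O(\varepsilon)+O(\varepsilon^{1+2\beta})+O(\varepsilon\delta^{-2}).\tag{1}$$

The middle term should be $O(\varepsilon^{2\beta})$; see Remark 3.2. Since $\delta\to0$, the last term prevents even (1) as printed from giving the order $\varepsilon$ available with unbiased gradients of bounded variance. For central differences, the corrected bound is $O(\delta^4+\varepsilon\delta^{-2})$, which is at best $O(\varepsilon^{2/3})$.

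General error estimates, such as those in [5, 7, 17], take the variance of the gradient estimate as an input. Several ways of reducing its effect are known.

- Higher order differences give mean square error $n^{-r/(r+1)}$ for an objective of smoothness $r+1$, and this is optimal for independent observation noise [9, 19].
- Common random numbers give $n^{-1}$ if the sample payoff is Lipschitz in mean square, but in general only $n^{-4/5}$ if it jumps [7, 17]. Threshold payoffs do jump; see Remark 3.6.
- Conditional Monte Carlo and related corrections remove the jumps [10, 12, 16], but they use the law of the price.

There is also a statistical literature on stopping. Kohler and Walk [15] prove consistency for stationary ergodic data. Belomestny [3] obtains optimal rates from independent paths with a fixed number of exercise dates. Christensen, Dexheimer, and Strauch [6] obtain regret of order $T^{-1}$, under a quadratic margin condition, for a long-run average criterion and a continuously observed ergodic scalar diffusion. Their method relies on an explicit formula for the objective in terms of the invariant density.

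Here we retain the projected recursion and the central differences of [2], and change the observation. A price record shows the outcome of a rule for every purchase date, and we average these outcomes. If returns are stationary, the average has the same expectation as a single outcome. We show that, with continuous quotes, it is also Lipschitz in mean square as a function of the thresholds.

Let $h$ be the time between quotes, and let $r\in\{1,2\}$ be such that the $r$th derivatives of the objective are Lipschitz. Under conditions (A1)–(A4) of Section 3, and with independent records, Theorem 3.5 gives

$$E|\theta_n-\theta_*|^2\le K\big(e^{-\lambda_0n\varepsilon}+\delta^{2r}+\varepsilon+\varepsilon h/\delta\big).$$

For $r=2$ and a suitable $\delta$, the long-run error is $O(\varepsilon+(\varepsilon h)^{4/5})$. This is $O(\varepsilon)$ whenever $h\le\varepsilon^{1/4}$. No Markov or semimartingale property is needed. In particular, the conditions on the price hold for fractional Brownian motion, a case proposed for further study in [2].

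Under an additional mixing and discounting condition, Theorem 3.7 gives the error $O(T^{-1}+(h/T)^{2r/(2r+1)})$ from a single record of length $T$. Theorem 4.1 gives a matching minimax lower bound for explicit payoffs, uniformly in $h$ and $T$. Unlike (1), these results use the structure of threshold payoffs. They do not apply to arbitrary noisy function values.

Testing a rule on overlapping windows is common practice; our contribution is the variance estimate and the resulting rates. The estimate is analogous to the parametric rate for density estimation in continuous time found by Castellana and Leadbetter [4], whose sampled version is studied in, for example, [1]. Its proof adapts a conditioning argument familiar from the theory of occupation densities [11].

Section 2 describes the algorithms. Section 3 proves the upper bounds, and Section 4 proves the lower bound. Section 5 discusses variants and limitations.

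## 2. Recursive Algorithms

Let $S(t)$ be the stock price and $X(t)=\ln(S(t)/S(0))$. Paths are right continuous with left limits. For a path $x$, write $x^s(t)=x(s+t)-x(s)$.

Prices are observed, and trades are allowed, at the times in $\mathbb T$. Either $h=0$ and $\mathbb T=[0,\infty)$, or $1/h$ is a positive integer and $\mathbb T=\{0,h,2h,\dots\}$. Let $\mu$ be Lebesgue measure in the first case, and $h$ times counting measure on $\mathbb T$ in the second.

### 2.1. Stock Liquidation and American Put Options

For liquidation, $\theta=(\theta^1,\theta^2)'$ and $\Xi(\theta)=(-\theta^1,\theta^2)$. For a put, $\theta$ is a scalar and $\Xi(\theta)=(-\theta,\infty)$. Given a maturity $T_0\in\mathbb T\cup\{\infty\}$, define

$$\tau=T_0\wedge\inf\{t\in\mathbb T:x(t)\notin\Xi(\theta)\},\qquad \Phi(\theta,x)=d(\tau)\,g(x(\tau)),$$

with $\Phi=0$ if $\tau=\infty$. The discount $d:[0,\infty)\to[0,1]$ is nonincreasing, and $d(\infty)=0$. The payoff $g$ is bounded and Lipschitz, and is scaled so that both its bound and its Lipschitz constant are at most 1.

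The put payoff is of this kind. For liquidation with continuous paths and $h=0$, only the values of $g$ on a compact interval matter, so $g(x)=e^x-1$ is also covered.

We seek the maximizer $\theta_*$ of

$$\phi(\theta)=E\Phi(\theta,X)$$

over a closed box $H$ of positive thresholds. Fix $0<a<a_1$ such that the box $H^a$, obtained by extending $H$ by $a$ on every side, has all its coordinates in $(a,a_1]$. With $\Pi_H$ the projection onto $H$ and $\theta_0\in H$ fixed, the recursion is

$$\theta_{n+1}=\Pi_H[\theta_n+\varepsilon_n\Delta\phi_n].\tag{2}$$

### 2.2. Gradient Estimates from Independent Records

Let $X_0,X_1,\dots$ be independent copies of $X$, and let $0<\delta\le a$. Define

$$\bar\Phi(\theta,x)=\int_{[0,1)}\Phi(\theta,x^s)\,\mu(ds),\qquad 
\Delta\phi_n^i=\frac{\bar\Phi(\theta_n+\delta e_i,X_n)-\bar\Phi(\theta_n-\delta e_i,X_n)}{2\delta},\tag{3}$$

where $e_i$ is the $i$th unit vector. The average uses only quoted prices.

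### 2.3. Gradient Estimates from a Single Record

Fix an integer $\ell\ge1$, and let $\Phi_\ell$ be the payoff with $d$ replaced by $d\,1_{[0,\ell)}$. Set $\Delta\phi_n=Y_n(\theta_n)$, where

$$Y_n^i(\theta)=\frac1{2\delta\ell}\int_{[3n\ell,\,3n\ell+\ell)}\big[\Phi_\ell(\theta+\delta e_i,X^s)-\Phi_\ell(\theta-\delta e_i,X^s)\big]\mu(ds).\tag{4}$$

Step $n$ uses the quotes in $[3n\ell,3n\ell+2\ell]$. Consecutive steps are therefore separated by a gap of length $\ell$.

## 3. Bias, Noise, and Convergence Rates

### 3.1. Conditions and a Preliminary Estimate

All $\sigma$-algebras are completed. Let $\mathcal G_t=\sigma(X^t)$ be generated by the increments after time $t$; it decreases with $t$. Let $N(s,t)$ be the largest $k$ for which there are times

$$s\le s_1<t_1\le s_2<\dots\le s_k<t_k\le t\quad\text{with}\quad|X(t_j)-X(s_j)|>a\ \text{ for all }j.$$

Let $\mathcal C(\theta)$ be the outer normal cone of $H$ at $\theta$. We use the following conditions.

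**(A1)** For each real $s\ge0$, $X^s$ has the same law as $X$.

**(A2)** There is a nonincreasing function $q$ with $\int_0^1q(t)\,dt\le Q$ such that, for each $t\in(0,1]$, the conditional law of $X(t)$ given $\mathcal G_t$ has a density bounded by $q(t)$.

**(A3)** $EN(0,1)^2\le N_0$.

**(A4)** On $H^a$, $\nabla\phi$ is $L$-Lipschitz. Either $r=1$, or $r=2$ and $\nabla^2\phi$ is also $L$-Lipschitz there. For some $\lambda>0$,

$$\operatorname{dist}(\nabla\phi(\theta),\mathcal C(\theta))\ge\lambda|\theta-\theta_*|,\qquad\theta\in H.\tag{5}$$

Inequality (5) holds if $\phi$ is strongly concave on $H$. By compactness, it also holds if $\phi$ is $C^2$ and the projected mean differential equation has a single stationary point, which is interior and has a negative definite Hessian. This is the projected counterpart of the stability condition in [2].

Conditions (A1)–(A3) hold in the following examples.

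(a) Let $dX=\beta(\alpha(t))dt+\sigma(\alpha(t))dW$, where $\sigma>0$ and $\alpha(\cdot)$ is a stationary irreducible finite Markov chain independent of $W$. Given the chain and the later increments of $W$, $X(t)$ is Gaussian with variance at least $t\min\sigma^2$. Thus $q(t)$ is a multiple of $t^{-1/2}$.

(b) Let $X$ be a fractional Brownian motion with linear drift and any Hurst index $\mathsf H\in(0,1)$. By time reversal and the moving average representation [18], the conditional variance in (A2) is at least a multiple of $t^{2\mathsf H}$. Thus $q(t)$ is a multiple of $t^{-\mathsf H}$.

In both cases, $N(0,1)$ is bounded by a multiple of a power of a Hölder norm of $X$, so Kolmogorov's criterion gives (A3). An independent compound Poisson process may be added to either model.

Below, $K$ and $c$ denote positive constants that may change from line to line. They depend only on $a$, $a_1$, and the constants in the conditions, and never on $h,\delta,\varepsilon,\ell,n$, or $T$. Put

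$$\lambda_0=L(1+2L/\lambda)^{-2}.$$

The first estimate is of a standard type. Its proof uses the Moreau envelope as a Liapunov function, following Davis and Drusvyatskiy [8].

**PROPOSITION 3.1.** *Assume (A4). Let $\theta_n$ in (2) be adapted to a filtration $\mathcal F_n$, with conditional expectations $E_n$. Put $b_n=E_n\Delta\phi_n-\nabla\phi(\theta_n)$ and $\psi_n=\Delta\phi_n-E_n\Delta\phi_n$. Suppose that $E|b_n|^2\le\bar b^2$ and $E|\psi_n|^2\le\bar\sigma^2$ for all $n$.*

*(i) If $\varepsilon_n=\varepsilon\le1/(2L)$, then $E|\theta_n-\theta_*|^2\le K(e^{-\lambda_0n\varepsilon}+\bar b^2+\varepsilon\bar\sigma^2)$.*

*(ii) If $\varepsilon_n=2/(\lambda_0n+4L)$, then $E|\theta_n-\theta_*|^2\le K(n^{-2}+\bar b^2+\bar\sigma^2/n)$ for $n\ge1$.*

*Proof.* For $\theta\in H$, define

$$V(\theta)=\min_{y\in H}\{\phi(\theta_*)-\phi(y)+L|y-\theta|^2\}.$$

Let $\hat\theta$ be the unique minimizer, and let $u=|\theta-\hat\theta|$. The optimality condition is

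$$v:=\nabla\phi(\hat\theta)-2L(\hat\theta-\theta)\in\mathcal C(\hat\theta).$$

By (5), $\lambda|\hat\theta-\theta_*|\le2Lu$, so $|\theta-\theta_*|\le(1+2L/\lambda)u$. Since $Lu^2\le V(\theta)\le L|\theta-\theta_*|^2$, we obtain

$$\lambda_0|\theta-\theta_*|^2\le V(\theta),\qquad\lambda_0V(\theta)\le L^2u^2.\tag{6}$$

Take $\theta=\theta_n$. We have $\hat\theta=\Pi_H[\hat\theta+\varepsilon_nv]$, and $\Pi_H$ is nonexpansive. Hence

$$|\theta_{n+1}-\hat\theta|\le\big|(1-2L\varepsilon_n)(\theta-\hat\theta)+\varepsilon_n(\nabla\phi(\theta)-\nabla\phi(\hat\theta))+\varepsilon_nb_n+\varepsilon_n\psi_n\big|.$$

The sum of the first two terms has norm at most $(1-L\varepsilon_n)u$. Since $E_n\psi_n=0$, convexity of the square gives

$$E_n|\theta_{n+1}-\hat\theta|^2\le(1-L\varepsilon_n)u^2+\varepsilon_n|b_n|^2/L+\varepsilon_n^2E_n|\psi_n|^2.$$

Use $y=\hat\theta$ in the definition of $V(\theta_{n+1})$, and apply (6). The numbers $v_n=EV(\theta_n)$ then satisfy

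$$v_{n+1}\le(1-\lambda_0\varepsilon_n)v_n+\varepsilon_n\bar b^2+L\varepsilon_n^2\bar\sigma^2.$$

Iteration and (6) prove (i). For (ii), put $k=n+4L/\lambda_0\ge4$ and multiply by $k(k-1)$:

$$k(k-1)v_{n+1}\le(k-1)(k-2)v_n+Kk\bar b^2+K\bar\sigma^2.$$

Summation over $n$ and (6) prove (ii). □

**REMARK 3.2.** The term $\bar b^2$ cannot be reduced. In the setting of [2], take $\phi(\theta)=-|\theta|^2/2$, $\psi_n=0$, $b_n=\varepsilon^{1/4}e_1$, and $\delta=\varepsilon^{1/8}$. Then $|\theta_n-\theta_*|^2\to\varepsilon^{1/2}$, whereas the right side of (1) is $O(\varepsilon^{3/4})$.

### 3.2. Variance of the Gradient Estimate

In this subsection, $\theta$ and $\theta'=\theta+\eta e_i$ belong to $H^a$, with $\eta>0$. We first show that integration over the price level smooths the payoff, whatever the future path may be.

**LEMMA 3.3.** *Let $u>0$, and let $y$ be right continuous with left limits on $[u,\infty)$. Let $F(x,\theta)$ be the payoff $\Phi(\theta,\cdot)$ of the path that equals $0$ on $[0,u)$ and $x+y(t)$ on $[u,\infty)$. Then, with $K_0=a+a_1+5$,*

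$$\int_{-a}^a|F(x,\theta')-F(x,\theta)|\,dx\le K_0\eta.$$

*Proof.* By reflection, we may suppose that the upper threshold $\theta^2$ is the one that moves, provided we allow $\theta^1=\infty$. Define

$$U(z)=\inf\{t\in\mathbb T,\ t\ge u:y(t)\ge z\},$$
$$\varsigma(x)=T_0\wedge\inf\{t\in\mathbb T,\ t\ge u:x+y(t)\le-\theta^1\}.$$

Both functions are nondecreasing. The two stopping times are $U(\theta^2-x)\wedge\varsigma(x)$ and $U(\theta^2+\eta-x)\wedge\varsigma(x)$. Consider

$$A=\{x:U(\theta^2-x)<\varsigma(x)\},\qquad A'=\{x:U(\theta^2+\eta-x)<\varsigma(x)\}.$$

These are half-lines extending to the right, possibly empty or equal to $\mathbb R$, and $A+\eta\subset A'\subset A$. Thus $A\setminus A'$ has length at most $\eta$ and contributes at most $2\eta$ to the integral. Outside $A$, the two payoffs agree.

It remains to integrate over $A'$. Put $Y(z)=y(U(z))$, with $Y(z)=\infty$ if $U(z)=\infty$. Right continuity gives $Y(z)\ge z$. If $z<z'\le Y(z)$, then $U(z')=U(z)$. It follows that $Y$ is nondecreasing.

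Let $z_1=a+a_1$ and

$$\Lambda(z)=\min(Y(z),z_1)+2\cdot1\{Y(z)\ge z_1\}-d(U(z)),\qquad0\le z\le z_1.$$

This function is nondecreasing, with values in $[-1,z_1+2]$. For $x\in A'\cap[-a,a]$ and $z=\theta^2-x\in(0,z_1-\eta]$, we claim that

$$\begin{aligned}|F(x,\theta')-F(x,\theta)|&\le d(U(z))-d(U(z+\eta))+|g(x+Y(z+\eta))-g(x+Y(z))|\\&\le\Lambda(z+\eta)-\Lambda(z).\end{aligned}$$

The first inequality follows from $|g|\le1$ and $0\le d\le1$. For the second, there are three cases.

- If $Y(z)\ge z_1$, then $Y(z+\eta)=Y(z)$, and the two values of $g$ agree.
- If $Y(z)<z_1\le Y(z+\eta)$, they differ by at most 2.
- Otherwise, they differ by at most $Y(z+\eta)-Y(z)$.

Finally, $\int_0^{z_1-\eta}[\Lambda(z+\eta)-\Lambda(z)]\,dz\le(z_1+3)\eta$. □

The next lemma is the main estimate. The purchase price supplies the integration over levels, as long as the position has not yet been closed.

**LEMMA 3.4.** *Assume (A1)–(A3), and put $D_s=|\Phi(\theta',X^s)-\Phi(\theta,X^s)|$. Then*

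$$E\Big(\int_{[0,1)}D_s\,\mu(ds)\Big)^2\le K\eta(\eta+h).\tag{7}$$

*The constant depends only on $a,a_1,Q,N_0$.*

*Proof.* Note that $D_s\le2$ and that $D_s$ is $\mathcal G_s$-measurable. Write $\bar q=\min(1,\eta q)$ and $N=N(0,1)$.

(i) Let $0\le s<u\le1$. On $\{N(s,u)=0\}$, the path $X^s$ remains in $[-a,a]$ up to time $u-s$, and meets neither threshold. On this event, $D_s$ equals the integrand of Lemma 3.3, with $u-s$ in place of $u$, evaluated at

$$x=X(u)-X(s)\in[-a,a],\qquad y(t)=X(s+t)-X(u).$$

The path $y$ is $\mathcal G_u$-measurable. By (A1), (A2), Lemma 3.3, and $D_s\le2\le K_0$,

$$E\big[D_s1\{N(s,u)=0\}\mid\mathcal G_u\big]\le K_0\,\bar q(u-s).\tag{8}$$

(ii) We next remove the indicator. Put $M(u)=N(u,1)$. This is a nonincreasing, integer valued function, and $M(u)$ is $\mathcal G_u$-measurable. It is right continuous because $X$ is right continuous and the inequality defining $N$ is strict. Hence

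$$\nu((u,v])=M(u)-M(v)$$

defines a random measure on $(0,1]$ of total mass $N$. Since $M(s)\ge N(s,u)+M(u)$, the equality $M(u)=M(s)$ implies $N(s,u)=0$.

Fix $0\le s<t\le1$, and define

$$u_k=s+2^{-k}(t-s),\qquad\nu_0=1,\qquad\nu_k=\nu((u_k,u_{k-1}])\quad(k\ge1).$$

By right continuity, there is a first $k$ with $M(u_k)=M(s)$. For this $k$, we have $\nu_k\ge1$ and $N(s,u_k)=0$. Therefore

$$D_s\le\sum_{k\ge0}\nu_kD_s1\{N(s,u_k)=0\}.$$

Each $\nu_k$ is $\mathcal G_{u_k}$-measurable, and $\mathcal G_t\subset\mathcal G_{u_k}$. Also, $(v-s)/2\le u_k-s$ for $v\in(u_k,u_{k-1}]$. Applying (8) term by term, we obtain, for every nonnegative $\mathcal G_t$-measurable $\Gamma$,

$$E[\Gamma D_s]\le K_0E\Big[\Gamma\Big(\bar q\big(\tfrac{t-s}2\big)+\int_{(s,1]}\bar q\big(\tfrac{v-s}2\big)\,\nu(dv)\Big)\Big].\tag{9}$$

(iii) Let $\upsilon$ be uniform on $[0,h)$ and independent of $X$, with $\upsilon=0$ if $h=0$. Let $\mu_\upsilon$ be the restriction of $\mu$ to $[0,1)$, shifted by $\upsilon$. The mean of $\mu_\upsilon$ is Lebesgue measure on $[0,1)$. By (A1), the variable $\Sigma=\int D_s\,\mu_\upsilon(ds)$ has the same law as the integral in (7).

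Define

$$f(v)=\int_{s<v}\bar q\big(\tfrac{v-s}2\big)\,\mu_\upsilon(ds),\qquad R=\int f\,d\nu,\qquad\bar f=h+2Q\eta.$$

We have

$$f(v)\le\bar f,\qquad Ef(v)\le2Q\eta.\tag{10}$$

For the first inequality when $h>0$, bound the contribution of the nearest atom by $h$. Bound the remaining sum by an integral, using the monotonicity of $q$. The case $h=0$ and the second inequality follow by direct integration.

The function $f$ is independent of $\nu$. Thus (10) yields

$$ER\le2Q\eta\,EN,\qquad ER^2\le\bar f\,E[NR]\le2Q\eta\bar fN_0.\tag{11}$$

Condition on $\upsilon$, use (9) with $t=1$ and $\Gamma=1$, and integrate in $s$. This gives

$$E\Sigma\le K_0E[f(1)+R]\le K\eta.$$

Next, write

$$\Sigma^2=h\int D_s^2\,\mu_\upsilon(ds)+2\iint_{s<t}D_sD_t\,\mu_\upsilon(ds)\,\mu_\upsilon(dt).$$

Use (9) with $\Gamma=D_t$, again conditionally on $\upsilon$. We find that

$$\begin{aligned}E\Sigma^2&\le2hE\Sigma+2K_0\bar fE\Sigma+2K_0E[\Sigma R]\\&\le K\eta(\eta+h)+\tfrac12E\Sigma^2+2K_0^2ER^2.\end{aligned}$$

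Since $\Sigma\le2$, the term $\frac12E\Sigma^2$ can be subtracted. Now (11) proves (7). □

### 3.3. Rate of Convergence: Independent Records

**THEOREM 3.5.** *Assume (A1)–(A4), for either the liquidation problem or the put. Use (2) and (3) with $\varepsilon_n=\varepsilon\le\min(1,1/(2L))$ and $0<\delta\le a$. Then, for every $n$,*

$$E|\theta_n-\theta_*|^2\le K\big(e^{-\lambda_0n\varepsilon}+\delta^{2r}+\varepsilon+\varepsilon h/\delta\big).\tag{12}$$

*In particular, if $\delta=a\max\{\varepsilon^{1/(2r)},(\varepsilon h)^{1/(2r+1)}\}$ and $n\ge(\lambda_0\varepsilon)^{-1}\ln(1/\varepsilon)$, then*

$$E|\theta_n-\theta_*|^2\le K\big(\varepsilon+(\varepsilon h)^{2r/(2r+1)}\big).$$

*The right side is $O(\varepsilon)$ whenever $h\le\varepsilon^{1/(2r)}$.*

*Proof.* Let $\mathcal F_n=\sigma(X_0,\dots,X_{n-1})$. By (A1), $E\bar\Phi(\theta,X)=\phi(\theta)$. Thus $E_n\Delta\phi_n$ is the central difference of $\phi$ at $\theta_n$, and Taylor's formula gives $|b_n|\le K\delta^r$. Lemma 3.4, with $\eta=2\delta$, gives

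$$E_n|\psi_n|^2\le E_n|\Delta\phi_n|^2\le K(1+h/\delta).$$

Proposition 3.1(i) proves (12). The other statements follow by substitution. □

**REMARK 3.6.** Common random numbers alone do not give this result. Let $X$ be standard Brownian motion, $h=0$, and $d(t)=e^{-t/2}$. Let $\tau_\theta$ be the hitting time of $-\theta$. The strong Markov property gives

$$E\big(e^{-\tau_\theta/2}-e^{-\tau_{\theta+\eta}/2}\big)^2=e^{-\sqrt2\theta}\big(1-2e^{-\eta}+e^{-\sqrt2\eta}\big)\sim(2-\sqrt2)e^{-\sqrt2\theta}\eta.$$

For the perpetual put with $g(x)=(1-e^x)^+$, a difference quotient using one purchase date on a common path therefore has variance of exact order $\delta^{-1}$. The variance of (3) remains bounded.

### 3.4. Rate of Convergence: A Single Record

Let $\mathcal H_s$ be generated by the quotes up to time $s$, and let $\mathcal H^t$ be generated by the increments of the quotes after time $t$. We add one condition.

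**(A5)** There are $C_0,\rho>0$ such that $d(t)\le C_0e^{-\rho t}$ and

$$|P(B\mid A)-P(B)|\le C_0e^{-\rho k}$$

for all integers $s\ge0$ and $k\ge1$, all $A\in\mathcal H_s$ with $P(A)>0$, and all $B\in\mathcal H^{s+k}$.

The mixing requirement holds in example (a). For a finite maturity, the requirement on $d$ is met by setting $d=0$ after $T_0$.

We use two standard consequences of this uniform mixing condition [13]. First, square integrable variables measurable with respect to $\mathcal H_s$ and $\mathcal H^{s+k}$ have correlation at most $2(C_0e^{-\rho k})^{1/2}$ in absolute value. Second, the conditional law of the later increments given $\mathcal H_s$ is almost surely within $C_0e^{-\rho k}$ of their unconditional law in total variation.

**THEOREM 3.7.** *Assume (A1)–(A5), and let $T\ge3$. Use (2) and (4) with*

$$\ell=\lfloor\sqrt{T/3}\rfloor,\qquad\varepsilon_n=\frac2{\lambda_0n+4L},\qquad\delta=a\max\{T^{-1/(2r)},(h/T)^{1/(2r+1)}\}.$$

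*Then $\theta_\ell$ depends only on the quotes in $[0,T]$, and*

$$E|\theta_\ell-\theta_*|^2\le K\big(T^{-1}+(h/T)^{2r/(2r+1)}\big).\tag{13}$$

*Proof.* The first assertion follows from $3\ell^2\le T$. We prove the second in two steps.

(i) Fix $\theta\in H$ and a coordinate $i$. For integers $j,k\ge0$, let $Y_{j,k}$ be the central difference at $\theta$ of $\int_{[j,j+1)}\Phi(\cdot,X^s)\,\mu(ds)$, with $d$ replaced by $d\,1_{[k,k+1)}$. Observe that

$$d(t)1_{[k,k+1)}(t)=d(t\vee k)1_{[0,k+1)}(t)-d(k)1_{[0,k)}(t).$$

Both functions on the right are nonincreasing, with values in $[0,d(k)]$. The payoff is linear in the discount, so (A1) and Lemma 3.4 give

$$EY_{j,k}^2\le Kd(k)^2(1+h/\delta).$$

The variable $Y_{j,k}$ depends only on the increments of the quotes in $[j,j+k+2]$. Use the Cauchy–Schwarz inequality for $|j-j'|\le k+2$, and the correlation bound for all other pairs. A sum of $Y_{j,k}$ over $\ell$ consecutive values of $j$ then has variance at most $K\ell(k+1)d(k)^2(1+h/\delta)$.

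Now $Y_n^i(\theta)=\ell^{-1}\sum_{k<\ell}\sum_{j=3n\ell}^{3n\ell+\ell-1}Y_{j,k}$, and $\sum_k\sqrt{k+1}\,d(k)\le K$. Minkowski's inequality yields

$$\sup_{\theta\in H}E|Y_n(\theta)-EY_n(\theta)|^2\le K(1+h/\delta)/\ell.\tag{14}$$

(ii) Since $|\Phi_\ell-\Phi|\le d(\ell)$, we also have

$$|EY_n(\theta)-\nabla\phi(\theta)|\le K(\delta^r+\delta^{-1}e^{-\rho\ell}).$$

Let $\mathcal F_0$ be trivial, and let $\mathcal F_n=\mathcal H_{3n\ell-\ell}$ for $n\ge1$. The iterate $\theta_n$ is $\mathcal F_n$-measurable. The function $Y_n(\cdot)$ is determined by the increments after $3n\ell$ and is bounded by $K/\delta$. The total variation bound and (14) therefore give

$$|b_n|\le K(\delta^r+\delta^{-1}e^{-\rho\ell}),\qquad E_n|\psi_n|^2\le K\Big(\frac{1+h/\delta}\ell+\delta^{-2}e^{-\rho\ell}\Big).$$

By Proposition 3.1(ii),

$$E|\theta_\ell-\theta_*|^2\le K\Big(\delta^{2r}+\frac{1+h/\delta}{\ell^2}+\delta^{-2}e^{-\rho\ell}\Big).$$

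We have $\ell^2\ge T/12$ and $\delta\ge aT^{-1/2}$, so the last term is at most $K/T$. The choice of $\delta$ gives (13). □

## 4. Lower Bounds

We now show that neither term of (13) can be improved in general. Take $d(t)=e^{-t/2}$, $T_0=\infty$, $a=1/25$, and $a_1=2$.

- For $h>0$, consider liquidation with $g(x)=\max(-1,\min(x,1))$ and $H=[0.1,0.15]^2$.
- For $h=0$, consider the put with $g(x)=(1-e^x)^+$ and $H=[1/2,1]$.

For fixed constants $Q,N_0,L,\lambda,C_0,\rho$, let $\mathcal P_h$ be the set of laws of $X$ satisfying (A1)–(A5).

**THEOREM 4.1.** *Let $r\in\{1,2\}$. There are values of these constants, and a number $c>0$, all independent of $h$ and $T$, with the following property. For every $T\ge3$ and every estimator $\hat\theta$ based on the quotes in $[0,T]$,*

$$\sup_{\mathcal P_h}E|\hat\theta-\theta_*|^2\ge c\big(T^{-1}+(h/T)^{2r/(2r+1)}\big).$$

*Proof.* We use the two-point bound [20, Theorem 2.2]. If two models give observation laws with Kullback–Leibler divergence at most $K$, and their maximizers are at least $2s$ apart, then every estimator has mean square error at least $s^2e^{-K}/4$ in one of them.

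(i) *Continuous quotes.* Let $X(t)=\beta t+W(t)$, where $W$ is standard Brownian motion and $0\le\beta\le0.1$. With $\gamma_0=\beta+\sqrt{\beta^2+1}$,

$$\phi(\theta)=(1-e^{-\theta})e^{-\gamma_0\theta},\qquad\theta_*=\ln(1+1/\gamma_0).$$

The second derivative is negative for $\theta<2\theta_*$, and $2\theta_*>1.2$. Hence (A1)–(A5) hold uniformly in $\beta$. The drifts $0$ and $T^{-1/2}/10$ have divergence $1/200$, and their maximizers are at least $cT^{-1/2}$ apart. This proves the theorem for $h=0$.

(ii) *Construction for $h=1/m$.* As in the lower bound of [3], the decision will reduce to a choice between two consecutive dates. Here the information about that choice is spread over $m$ purchase prices.

Put $\gamma=1/50$. The models have parameters $\alpha\in[0.125,0.135]$, $0<\delta\le\gamma/2$, and $\zeta\in\{0,c_0\delta^r\}$. The absolute constant $c_0\le1/2$ is chosen below. Take the following independent objects, with $k\in\mathbb Z$.

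- A phase $\upsilon$, uniform on $[0,h)$. Cell $k$ is the time interval $[kh-\upsilon,(k+1)h-\upsilon)$.
- Bernoulli variables $I_k$ with mean $h/2$.
- Stationary reflected Brownian motions $U_k(t)$, $0\le t<h$, with state space $[0,1]$.
- Pairs $(J_k,B_k)$, where $J_k$ is uniform on $[-1/4,1/4]$, $B_k\in\{-1,1\}$, and
$$E[B_k\mid J_k]=e^{h/2}\big(J_k-J_k^2+\alpha^2+2\gamma^2/3\big).$$
The right side has absolute value less than $0.6$.

Call $k$ *active* if $I_k=1$ and $I_{k-1}=\dots=I_{k-m}=0$. This has probability between $h/4$ and $h/2$, and active indices are more than $m$ apart. Call $j$ *tagged by $k$* if $k$ is active and $k-m\le j<k$. Each index has at most one tag, and active indices have none.

For untagged $j$, set $Z_j(t)=\gamma(2U_j(t)-1)$. To treat tagged indices, fix a smooth function $\Psi$ supported in $[-1,1]$, with $|\Psi|\le1$, $\Psi(0)=1$, and $\int\Psi=0$. Put $\chi(y)=(1-2|y-\alpha|/\gamma)^+$ and

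$$p(z\mid y,B)=\frac1{2\gamma}\Big[1+\zeta B\chi(y)\Psi\Big(\frac{y-z-\alpha}\delta\Big)\Big],\qquad|z|\le\gamma.\tag{15}$$

When $\chi(y)>0$, the perturbation is supported in $[-\gamma,\gamma]$. Thus (15) is a probability density, with values in $[1/(4\gamma),1/\gamma]$. If $j$ is tagged by $k$, let $Z_j(t)$ be the $U_j(t)$-quantile of $p(\cdot\mid J_k+Z_k(t),B_k)$. Every $Z_j$ is continuous.

The log price is the sum of two processes, normalized so that $X(0)=0$. The first runs through $Z_j$ during cell $j$. The second is a pure jump process: for each active $k$, it jumps by $J_k$ at the start of cell $k$, and by $2B_k$ at the start of cell $k+1$. The quote at time $jh$ involves $\bar Z_j=Z_j(\upsilon)$.

(iii) *Conditions on the price.* The uniform phase gives (A1). The first process has range at most $2\gamma=a$, and the second has at most two jumps in $(0,1]$. Hence $N(0,1)\le2$.

For (A2), condition on $\upsilon$, on all $I_k,J_k,B_k$, and on all $U_k$ with $k\ne0$. If $\upsilon+t<h$, condition also on $U_0$ restricted to $[\upsilon+t,h)$. These variables determine $X^t$ and $X(t)+\bar Z_0$, because $Z_j$ does not involve $U_k$ for $k<j$. By reversibility, $U_0(\upsilon)$ has conditional density at most $Kt^{-1/2}$. The upper bound on (15) gives the same estimate for $\bar Z_0$, with a larger $K$. This proves (A2).

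The vectors $(I_k,J_k,B_k,U_k(\upsilon))$ are independent and identically distributed. The increment $X((j+1)h)-X(jh)$ depends only on those with $j-m\le k\le j+m+1$. Increments of quotes separated by three time units are therefore independent, and (A5) holds with absolute constants.

(iv) *The objective.* Let $\theta\in H^a=[0.06,0.19]^2$. If index $0$ is active, the stock is sold at time $h$ regardless of $\theta$.

Let $A$ be the event that $0$ is not active, and let $\kappa$ be the first positive active index. On $A$, no sale occurs before $\kappa h$. At that time the log price is

$$\xi=J_\kappa+\bar Z_\kappa-\bar Z_0,\qquad|\xi|\le0.29.$$

If $\xi\notin\Xi(\theta)$, the stock is sold with undiscounted payoff $\xi$. Otherwise it is sold at the next quote, with undiscounted payoff $B_\kappa$. Consequently,

$$\begin{aligned}\phi(\theta)&=\text{const}+E\big[1_Ae^{-\kappa h/2}(e^{-h/2}B_\kappa-\xi)1\{-\theta^1<\xi<\theta^2\}\big]\\&=\text{const}+\int_{-\theta^1}^{\theta^2}G(x)\,dx,\end{aligned}$$

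where $G$ is computed as follows. Put

$$w=E[1_Ae^{-\kappa h/2}],\qquad w_1=E[1\{\kappa\le m\}e^{-\kappa h/2}].$$

The event $\{\kappa\le m\}$ is contained in $A$ and has probability at least $1/4$. Thus $0.15\le w_1\le w\le1$.

Suppose first that $\zeta=0$, and condition on the $I_k$. The difference $\bar Z_\kappa-\bar Z_0$ is independent of $(J_\kappa,B_\kappa)$, is bounded by $0.04$, and has mean zero and variance $2\gamma^2/3$. For $|x|\le0.19$, the density of $\xi$ is therefore 2, and

$$E[e^{-h/2}B_\kappa\mid\xi=x]=x-x^2+\alpha^2.$$

For general $\zeta$, the law of $\bar Z_0$ is changed by (15) only on $\{\kappa\le m\}$. Write $y=J_\kappa+\bar Z_\kappa$, and substitute $z=y-x$ in (15). For $|x|\le0.19$, this gives

$$G(x)=2w(\alpha^2-x^2)+\frac{\zeta w_1}{2\gamma}\,\Psi\Big(\frac{x-\alpha}\delta\Big)\,E\big[\chi(y)(e^{-h/2}-xB_\kappa)\big].\tag{16}$$

The derivatives of the last term up to order $r$ are bounded by $Kc_0$. Since $\nabla\phi(\theta)=(G(-\theta^1),G(\theta^2))'$, a small absolute $c_0$ makes $\phi$ uniformly strongly concave on $H$. Thus (A4) holds with absolute constants.

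If $\zeta=0$, then $\theta_*=(\alpha,\alpha)'$. If $\zeta>0$, then $E\chi(y)=\gamma$ and (16) give

$$G(\alpha)\ge\tfrac12\zeta w_1(e^{-1/2}-\alpha)\ge0.03\,\zeta.$$

The coordinate $\theta_*^2$ is either a zero of $G$ or an endpoint of $[0.1,0.15]$. Since $G$ is uniformly Lipschitz,

$$|\theta_*^2-\alpha|\ge c\zeta.\tag{17}$$

(v) *Two comparisons.* Revealing additional variables can only increase the divergence.

First take $\zeta=0$, and compare $\alpha=1/8$ with $\alpha=1/8+T^{-1/2}/100$. Reveal all $I_k,J_k,\bar Z_k$, whose joint law is the same in both models. Reveal also $B_k$ for the active indices $0\le k\le T/h$. The expected number of these indices is at most $T$. Each contributes at most $K/T$ to the divergence, because the Bernoulli probabilities stay in $[0.2,0.8]$. The two-point bound gives the lower bound $c/T$.

Next take $\alpha=1/8$, and compare $\zeta=0$ with $\zeta=c_0\delta^r$, where

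$$\delta=(\gamma/2)(h/T)^{1/(2r+1)}.$$

Reveal all $I_k,J_k,B_k$ and all untagged $\bar Z_k$. Their joint law is again the same in both models. Given these variables, the tagged $\bar Z_j$ are independent with densities (15). The divergence of each from the uniform law is at most its chi-square divergence, and hence at most $\zeta^2\delta/\gamma$.

Only the indices $0\le j\le T/h$ enter the quotes. The total divergence is therefore at most

$$(T/h+1)\zeta^2\delta/\gamma\le K.$$

By (17), the two-point bound gives $c\zeta^2\ge c(h/T)^{2r/(2r+1)}$. Taking the larger of the two lower bounds completes the proof. □

## 5. Further Remarks

### 5.1. Purchase Signals

Suppose that purchases are made only when a signal is present, as in the moving average and moving maximum rules of [2]. Let $w_s\in[0,1]$ be the signal, and assume that the law of $(w_s,X^s)$ does not depend on $s$. Insert the factor $w_s$ in (3), and take $\phi(\theta)=E[w_0\Phi(\theta,X)]$.

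Lemma 3.4 bounds an integral of absolute differences, so it also bounds the weighted difference. Thus Theorem 3.5 remains valid whenever the new objective satisfies (A4).

### 5.2. Smoother Objectives

Suppose that the derivatives of $\phi$ of some order $r>2$ are Lipschitz. One may replace the central difference by a fixed linear combination of central differences, with intervals at most $\delta$, that is exact for polynomials of degree $r$, as in [9]. The bias is then $O(\delta^r)$, and Lemma 3.4 applies to each difference. Theorems 3.5 and 3.7 hold with this $r$. The construction in Theorem 4.1 also works for every positive integer $r$.

### 5.3. Concluding Remarks

Under (A1)–(A3), averaging over purchase dates reduces the variance of the gradient estimate to $O(1+h/\delta)$ without using the law of the price. Smoothness and stability of the objective remain assumptions, as in [2], and the stepsizes in Theorem 3.7 use the constants $L$ and $\lambda$.

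The lower bound is a worst-case statement for the payoffs of Section 4. It does not exclude faster methods within a known parametric model. For fractional Brownian motion, our result requires independent records; a single record with long memory is not covered.
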